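# Limits of Progressive Point Matching under Independent Judge Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive point matching (PPM; Fu et al., 2026) credits an unfinished trajectory for the points of a reasoning graph that it reaches or bypasses by a shortcut. With an exact judge, its policy gradient has at least inverse-polynomial signal-to-noise ratio (SNR) in the horizon $n$. Outcome rewards give $\Theta(p^{n/2})$, where $p$ is the fixed per-step success probability. We determine how much of this gain survives when the judge errs independently on each point, with false-positive rate $\alpha\le 1/4$ and false-negative rate at most $\alpha$. We allow any score of the verdicts whose expectation never reverses the PPM ranking of two unfinished states.

On a chain with fixed $\alpha>0$, the best SNR is $\exp(-\Theta(n^{1/4}\log^{3/4}n))$. Inverse-polynomial SNR is attainable on the chain exactly when $\alpha=O(\log n/n)$. For each fixed $\alpha>0$, we also construct graphs of width four whose best SNR is $e^{-\Theta(n)}$. If $1-p$ is at most a small constant times $\alpha$, the sparse outcome reward is optimal on these graphs up to a constant factor.

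## 1 Introduction

Outcome rewards carry little signal on long tasks because successful trajectories are rare. Fu et al. [1] address this with PPM, in which a language model judge marks the intermediate results that a trajectory establishes. A *shortcutting* rule then credits earlier results that have become unnecessary, so the policy need not follow the reference solution. They prove an exponential gain in SNR over outcome rewards, in a model where the judge is exact.

Shortcutting is sensitive to judge errors. On a chain, one false positive near the end credits almost every point and hides what the policy did. However, the error rates may be known, and a reward designer is free to debias, reweight or filter the verdicts. Can any such correction restore the guarantee?

We show that it cannot if the corrected reward is to rank all unfinished states by their progress. We ask only that the ranking be correct in expectation. The reason is that a late point must outweigh every combination of earlier ones. A reward can arrange this with growing weights, which drown the early points, or with nonlinear tests, which amplify judge noise. We find the best balance of these two costs and prove that no other score does better, up to a constant in the exponent.

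For a fixed false-positive rate $\alpha$, under the model of Sections 3 and 4, the results are as follows.

| Judge | Graph | Reward | SNR |
|---|---|---|---|
| Exact | Chain | Turn-level PPM [1] | $\Theta(1)$ |
| Noisy | Chain | PPM applied to the verdicts | $e^{-\Omega(n)}$ |
| Noisy | Chain | Best order-preserving | $\exp(-\Theta(n^{1/4}\log^{3/4}n))$ |
| Noisy | Worst case | Best order-preserving | $e^{-\Theta(n)}$ |

An averaged gradient needs $\mathrm{SNR}^{-2}$ trajectories before its mean matches its standard deviation, so these are also bounds on batch size. They allow any segmentation and an exact check of the final answer. On the chain, the cost remains superpolynomial even if the reward may misrank states whose progress differs by $o(n)$.

## 2 Related Work

**Partial progress rewards.** The closest work is [1], whose policy model, SNR criterion and shortcutting rule we adopt. Pernot and Retault [2] study the SNR of turn-level credit with a noisy critic, taking unbiasedness and the noise level as assumptions. We bound the noise that is unavoidable. Lv et al. [3] aggregate rubric verdicts over a dependency graph by suppressing criteria with unmet prerequisites. This is opposite to shortcutting, which accepts a late point without its prerequisites.

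**Imperfect verifiers.** Rad et al. [4] find that a noisy but informative outcome verifier mainly slows training. Shang et al. [5] classify reward errors by their effect on policy gradient, and Li et al. [6] derive bias floors for a fixed imperfect process reward. In our setting the noise law is known and the bias can be removed exactly. The obstacle is variance.

**Population recovery and polynomial approximation.** Polyanskiy, Suresh and Wu [7] and De, O'Donnell and Servedio [8] show that estimating the frequency of the all-zero string to accuracy $\delta$ under constant bit-flip noise takes $\exp(\Theta(n^{1/3}\log^{2/3}(1/\delta)))$ samples. Our Lemma A.5 is an explicit form of their upper bound. Lemma A.3(a) is a version of their lower bound that uses the variance at only one input. Their results concern a prescribed function, whereas our designer chooses the function subject only to a ranking. This freedom changes the exponent from $1/3$ to $1/4$.

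We adapt the block-by-block growth argument from Beigel's lower bound for ODD-MAX-BIT [9], and the use of geometrically weighted blocks from Klivans and Servedio [10]. Averaging over biased random inputs to obtain a univariate polynomial is a known device; see [11]. Our worst-case graph contains the standard width-two branching program for parity.

## 3 Preliminaries

**Reasoning graphs.** A reasoning graph $G$ is a directed acyclic graph on points $[n]$, numbered in topological order, and a goal $g$. Edges lead from direct prerequisites to their dependents, and every point has a path to $g$. The *state* of an unfinished trajectory is the set $S\subseteq[n]$ of points it establishes.

Under shortcutting, a point is credited if it lies in $S$ or all of its direct dependents are credited. Equivalently, $v$ is credited if every path from $v$ to $g$ meets $S$. Let $\phi(S)$ count the credited points. On the chain $1\to\cdots\to n\to g$, we have $\phi(S)=\max S$, with $\max\varnothing=0$. A *down-set* $D$ is a set closed under prerequisites, and it has $\phi(D)=|D|$.

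**The policy.** We use the model of [1, Appendix A]. Turn $v$ attempts point $v$ and has a success bit $B_v$ and a projected log-likelihood gradient $x_v$. The pairs $(B_v,x_v)$ are independent with a common fixed law, where
$$\mathbb P(B_v=1)=p\in(0,1),\quad \mathbb E x_v=0,\quad \mathbb E[B_vx_v]=\mu\ne0,\quad \mathbb E x_v^2<\infty .$$
Point $v$ is reached if $B_u=1$ for $u=v$ and for all its ancestors. The trajectory succeeds if every point is reached. For an estimator $\hat G$, put $\mathrm{SNR}(\hat G)=|\mathbb E\hat G|/\sqrt{\operatorname{Var}\hat G}$, with $0/0=0$. The outcome reward has SNR $\Theta(p^{n/2})$ [1, Proposition A.1].

**The judge.** Given $S$, the judge returns independent verdicts $Y_1,\dots,Y_n\in\{0,1\}$ with
$$\mathbb P(Y_v=1\mid v\notin S)=\alpha\in(0,1/4],\qquad \mathbb P(Y_v=0\mid v\in S)=\beta\in[0,\alpha].$$
Separate calls use fresh randomness. Success is verified exactly.

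Throughout, $n\ge2$ and logarithms are natural. Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on the law of $(B_v,x_v)$.

## 4 Rewarding Partial Progress via Noisy Verdicts

We take the update of [1, Algorithm 1] and replace its measure by an arbitrary *score* $R:\{0,1\}^n\to\mathbb R$. A *reward rule* consists of a score, segment boundaries $0=t_0<\dots<t_K=n$ and constant baselines $b_j$. All of these may depend on the graph, the error rates and the policy.

Let $S_j$ be the set of points reached by turn $t_j$. Let $m_j$ be the score of a judge call on $S_j$, with $m_0=0$. The gradient estimator is
$$\hat G=\sum_{j=1}^K A_jX_j,\qquad A_j=m_j-m_{j-1}-b_j,\qquad X_j=\sum_{t_{j-1}<t\le t_j}x_t .$$
On a successful trajectory, the rule may replace the $A_j$ by arbitrary bounded values. This covers trajectory-level credit, turn-level credit and added outcome rewards.

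**Order preservation.** Write $f(S)=\mathbb E[R(Y)\mid S]$. We call a rule *order-preserving* if, for all $S,T\subseteq[n]$,
$$\phi(S)<\phi(T)\quad\Longrightarrow\quad f(S)\le f(T).$$
Let $\mathrm{SNR}^*(G)$ be the supremum of the SNR over such rules.

This weakens the first desideratum of [1], which asks for credit proportional to progress. It matters when a token budget puts the goal out of reach. It holds exactly when, in every collection of feasible unfinished states, some state of greatest expected score also has greatest progress. The outcome reward, with $R=0$, is order-preserving.

The direct approach of applying shortcutting to the verdicts loses the polynomial guarantee.

**Example 4.1.** *On the chain, if $\alpha n\ge C\log n$, every rule with $R(Y)=\phi(\{v:Y_v=1\})$ has SNR at most $e^{-c\alpha n}$.*

A second approach uses the classical correction for randomized response [12]:
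$$Z_v=\frac{Y_v-\alpha}{1-\alpha-\beta}\in[-2\alpha,\,1+2\alpha],\qquad \mathbb E[Z_v\mid S]=\mathbf 1\{v\in S\}. \tag{1}$$

**Proposition 4.2.** *Every reasoning graph has $\mathrm{SNR}^*(G)\ge c\,n^{-3/2}e^{-4\alpha n}$.*

*Proof.* Take $R=\sum_T\phi(T)\prod_{v\in T}Z_v\prod_{v\notin T}(1-Z_v)$. Independence gives $f=\phi$. Also $|R|\le n\prod_v(|Z_v|+|1-Z_v|)\le n(1+4\alpha)^n$. Apply Lemma A.2. ∎

## 5 Optimal Signal under Judge Noise

We now optimize over all order-preserving rules. The remaining proofs are in Appendix A.

### 5.1 How much signal can be recovered on a chain?

The chain is the graph of the Matrix Manipulation task in [1]. Define
$$\lambda=\left(\frac{\alpha n}{\log n}\right)^{1/4}.$$

**Theorem 5.1.** *If $\lambda\ge C$, then*
$$n^{-C\lambda}\le \mathrm{SNR}^*(\mathrm{chain})\le n^{-c\lambda}.$$
*Thus the best SNR in this range is $\exp(-\Theta((\alpha n)^{1/4}\log^{3/4}n))$.*

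For intuition, divide the chain into $m$ blocks. Making each block outweigh all earlier blocks costs a factor $n^{\Theta(m)}$. Estimating the last established point within a block costs $\exp(\Theta((\alpha n/m)^{1/3}\log^{2/3}n))$. The costs meet at $m=\lambda$.

The rule attaining the bound uses one judge call and strictly prefers greater progress. It pays more for success than for any failure, so it keeps the optimality equivalence of [1, Proposition 4.1].

**Corollary 5.2.** *On the chain, order-preserving rules attain SNR $n^{-O(1)}$ if and only if $\alpha=O(\log n/n)$. If $\alpha$ is fixed and the score is any function of $r$ independent verdicts per point, the least $r$ giving such an SNR has order $\log n$.*

### 5.2 Does partial credit always improve on outcome rewards?

On the chain, a corrected reward still does far better than the outcome reward. This fails on some graphs that are only slightly wider.

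**Theorem 5.3.** *There is an absolute constant $c_0>0$ with the following property. Whenever $\alpha n\ge C\log n$, there is a reasoning graph $G$, depending only on $n$ and $\alpha$, such that*
$$\mathrm{SNR}^*(G)\le C\left(p^{n/2}+e^{-c_0\alpha n}\right).$$
*The graph is covered by four directed paths and has in-degrees and out-degrees at most two. In particular, if $p\ge e^{-2c_0\alpha}$, the sparse outcome reward is optimal among order-preserving rules up to a constant factor.*

With Proposition 4.2, this gives $\min_G\mathrm{SNR}^*(G)=e^{-\Theta(\alpha n)}$ in the stated range. Exact debiasing therefore has the best worst-case exponent, up to a constant.

We call the example the *wisteria graph*. It is a stem followed by a braid, and a parity decides whether certain states in the braid make the stem obsolete. Noise hides this parity, so the expected score must be nearly constant across most levels of progress.

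### 5.3 Does a coarser ranking help?

For an integer $\Delta\ge1$, call a rule *$\Delta$-order-preserving* if $f(S)\ge f(\varnothing)$ for all $S$, and $f(S)\le f(T)$ whenever $\phi(T)\ge\phi(S)+\Delta$. The case $\Delta=1$ is order preservation.

**Theorem 5.4.** *Fix $\alpha$ and $\varepsilon\in(0,1/4)$. As $n\to\infty$, the best SNR of a $\Delta$-order-preserving rule on the chain is*

- *$\exp(-\Theta(n^{1/4}\log^{3/4}n))$ if $\Delta\le n^{3/4-\varepsilon}$;*
- *$n^{-\Theta(n/\Delta)}$ if $n^{3/4+\varepsilon}\le\Delta=o(n)$.*

*The constants may depend on $\alpha$ and $\varepsilon$. An SNR of $n^{-O(1)}$ is attainable if and only if $\Delta=\Omega(n)$.*

## 6 Discussion

On a chain, no rule in our class combines a constant false-positive rate, correct ranking of arbitrary shortcuts, and inverse-polynomial SNR. Corollary 5.2 gives the cost of improving the judge. There are also two simple ways to relax the ranking.

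- **Shortcut only at the goal.** The score $\sum_vZ_v$, with a larger reward for success, has SNR $\Omega(n^{-3/2})$ by Lemma A.2. It retains [1, Proposition 4.1], but it prefers $\{1,2\}$ to $\{n\}$.
- **Recognize only short skips.** Suppose consecutive elements of $S\cup\{0\}$ differ by at most $J$. Then $\sum_k\big(1-\prod_{v\in[k,k+J)\cap[n]}(1-Z_v)\big)$ has expectation $\phi(S)$. Lemma A.2 gives this score SNR $\Omega(n^{-3/2}e^{-2\alpha J})$.

**Limitations.** We assume independent judge errors and require the ranking on all states, including states with long skips. The bounds concern the estimators of Section 4, and do not cover every learning algorithm or nonlinear group normalization. They are asymptotic and have large constants, so they make no prediction at the horizons tested in [1].

**Future work.** It remains open to determine $\mathrm{SNR}^*(G)$ for each graph, and to treat judge errors that are correlated across points or prefixes.

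## A Shortcutting as Variance Amplification

Write $\mathbb E_0$ for expectation over the verdicts at the empty state, and $\|H\|^2=\mathbb E_0H^2$. Let $\Lambda_v$ be the likelihood ratio of $Y_v$ under $v\in S$ against $v\notin S$, and put $\xi_v=\Lambda_v-1$. Under $\mathbb E_0$, the $\xi_v$ are independent with mean zero, and
$$\|\xi_v\|^2\le\|\Lambda_v\|^2=\frac{(1-\beta)^2}{\alpha}+\frac{\beta^2}{1-\alpha}\le\frac1\alpha,\qquad f(S)=\mathbb E_0\Big[R\prod_{v\in S}\Lambda_v\Big]. \tag{2}$$
The upper bounds in Section 5 use only independence and $\|\Lambda_v\|^2\le1/\alpha$. They therefore hold for any finite verdict alphabet satisfying this inequality.

When proving upper bounds, we subtract a constant from $R$ and adjust $b_1$ so that $f(\varnothing)=0$. Put $\sigma=\|R\|$. By Cauchy–Schwarz,
$$|f(S)|\le\alpha^{-|S|/2}\sigma. \tag{3}$$

### A.1 SNR via expected scores

**Lemma A.1.** *Suppose point 1 is the only source of $G$. For $1\le k\le n$, let $\pi_k$ be the probability that at least $k$ points are reached, and let*
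$$\rho=\sum_{D\text{ down-set},\ |D|<k}p^{|D|}|f(D)|.$$
*Every reward rule has $\mathrm{SNR}\le C(\sqrt{\pi_k}+n\pi_k+n\rho/\sigma)$, provided the right side is at most 1.*

*Proof.* Let $V^2=\mathbb E\hat G^2$. Given $B_1=0$, all states are empty. The $A_j$ are then independent of the $x_t$, and $A_j$ has mean $-b_j$ and variance at least $\sigma^2$. Every cross term of $\hat G^2$ contains an independent mean-zero factor $x_t$ with $t\ge2$. Hence
$$\mathbb E[\hat G^2\mid B_1=0]\ge\sum_j(\sigma^2+b_j^2)\sum_{t_{j-1}<t\le t_j}\mathbb E[x_t^2\mid B_1=0].$$
Each second moment on the right is at least a positive constant. For $t=1$, this follows from $\mathbb E[x_1\mid B_1=0]=-\mu/(1-p)$. Thus $\sigma\le CV$ and $|b_j|\le CV$.

Let $\mathcal E$ be the event that at least $k$ points are reached. It contains the success event, and $|\mathbb E[\hat G\mathbf 1_{\mathcal E}]|\le\sqrt{\pi_k}\,V$. Outside $\mathcal E$,
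$$\mathbb E[\hat G\mid B]=\sum_j\big(f(S_j)-f(S_{j-1})-b_j\big)\,\mathbb E[X_j\mid B].$$
We have $|\mathbb E[x_t\mid B]|\le C$. Each $S_j$ is a down-set, and $\mathbb P(S_j=D)\le p^{|D|}$. The terms involving $f$ therefore contribute at most $Cn\rho\le CVn\rho/\sigma$ in absolute value. Since $\mathbb E[X_j\mathbf 1_{\mathcal E^c}]=-\mathbb E[X_j\mathbf 1_{\mathcal E}]$, the baselines contribute at most $Cn\pi_kV$.

So $|\mathbb E\hat G|\le\delta V$ with $\delta=C(\sqrt{\pi_k}+n\pi_k+n\rho/\sigma)$. If $\delta\le1/2$, then $\mathrm{SNR}\le\delta/\sqrt{1-\delta^2}\le2\delta$. ∎

**Lemma A.2.** *Suppose $|R|\le M$, and $f(D')\ge f(D)+1$ for all down-sets $D\subsetneq D'$. The rule with $K=1$, $b_1=0$ and reward $M+1$ for success has $\mathrm{SNR}\ge c/((M+1)\sqrt n)$.*

*Proof.* The function $F(B)=\mathbb E[A_1\mid B]$ is nondecreasing in each bit. Raising $B_1$ always enlarges the reached set, so it raises $F$ by at least 1. Since
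$$\mathbb E[Fx_v]=\mu\big(\mathbb E[F\mid B_v=1]-\mathbb E[F\mid B_v=0]\big),$$
we obtain $|\mathbb E\hat G|\ge|\mu|$. Finally, $\mathbb E\hat G^2\le(M+1)^2n\,\mathbb Ex_1^2$. ∎

*Proof of Example 4.1.* Couple the verdicts at $[j]$ and at $\varnothing$ so that they agree after position $j$. The scores agree if any of those verdicts is positive. Hence $|f([j])-f(\varnothing)|\le n(1-\alpha)^{n-j}$.

At the empty state, the uncentered score equals $n$ with probability $\alpha$ and is otherwise at most $n-1$. Thus $\sigma^2\ge\alpha(1-\alpha)$. Lemma A.1 with $k=\lceil n/2\rceil$ gives $\mathrm{SNR}\le Cn^3(p^{n/4}+e^{-\alpha n/2})\le e^{-c\alpha n}$. ∎

### A.2 SNR via order-preserving scores on the chain

We first bound how abruptly an expected score can change near the empty state. We use two classical inequalities for a real polynomial $P$ of degree at most $d$ with $|P|\le1$ on $[-1,1]$. Markov's inequality gives $|P'|\le d^2$ on that interval. Chebyshev's growth bound gives $|P(\pm(1+y))|\le e^{d\sqrt{2y}}$ for $y\ge0$.

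**Lemma A.3.** *Let $W$ be a set of $\ell$ points and $d$ a positive integer. Suppose $\|H\|\le M$, and put $h(T)=\mathbb E[H(Y)\mid T]$. Assume $|h(T)|\le\eta$ for every nonempty $T\subseteq W$.*

*(a) If $1\le L\le d\le(\alpha\ell L^2)^{1/3}/64$, then $|h(\varnothing)|\le2e^{L/4}(\eta+2^{-d}M)$.*

*(b) If $d\le\ell$ and $h(\varnothing)=0$, then $\min_{v\in W}h(\{v\})\le8\sqrt{d^3/(\alpha\ell)}\,(\eta+2^{-d}M)$.*

*Proof.* In both cases $d\le\ell$. Let $F(t)$ be the mean of $h(T)$ when each point of $W$ joins $T$ independently with probability $t$. Then
$$F(t)=\mathbb E_0\Big[H\prod_{v\in W}(1+t\xi_v)\Big]=\sum_ka_kt^k .$$
Products of the $\xi_v$ over distinct sets are orthogonal. So for $k\ge1$,
$$|a_k|\le M\binom{\ell}{k}^{1/2}\alpha^{-k/2}\le M\left(\frac{e\ell}{\alpha k}\right)^{k/2}.$$
Put $u_1=\frac14\sqrt{\alpha d/\ell}\le1$. For $k>d$, we have $|a_k|u_1^k\le2^{-k}M$. The truncation $P$ of $F$ to degree $d$ therefore satisfies $|P-F|\le2^{-d}M$ on $[0,u_1]$.

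For (b), Markov's inequality gives
$$\sum_{v\in W}h(\{v\})=P'(0)\le\frac{2d^2}{u_1}(\eta+2^{-d}M).$$
Divide by $\ell$.

For (a), put $u_0=L/\ell$. The hypothesis gives
$$\tau:=\frac{u_0}{u_1}=\frac{4L}{\sqrt{\alpha\ell d}}\le\frac{L^2}{128d^2}\le\frac12 .$$
For $t\ge u_0$, the random set is empty with probability at most $e^{-L}$. Hence $|P|\le\eta+e^{-L}|h(\varnothing)|+2^{-d}M$ on $[u_0,u_1]$.

The affine map from this interval to $[-1,1]$ sends 0 to a point of modulus $(1+\tau)/(1-\tau)\le1+4\tau$. Since $d\sqrt{8\tau}\le L/4$, Chebyshev's bound yields
$$|h(\varnothing)|=|P(0)|\le e^{L/4}\big(\eta+e^{-L}|h(\varnothing)|+2^{-d}M\big).$$
Rearrange, using $e^{-3L/4}\le1/2$. ∎

The next lemma applies this bound repeatedly along the chain.

**Lemma A.4.** *Consider a $\Delta$-order-preserving rule on the chain, with $\alpha\ge1/n$. Let $\ell,d$ be positive integers with $\Delta\le\ell\le n/12$. Suppose that $q\le1/2$ and that one of the following holds:*

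*(a) $q=2e^{L/4}\Delta/\ell$, where $1\le L\le\log n$ and $L\le d\le(\alpha\ell L^2)^{1/3}/64$;*

*(b) $q=8\sqrt{d^3/(\alpha\ell)}$ and $d\le\ell$.*

*Then $\mathrm{SNR}\le Cn^3\big(q^{\lfloor n/(12\ell)\rfloor}+2^{-d}+p^{n/4}\big)$, provided the right side is at most 1.*

*Proof.* Let $U_j=\max_{S\subseteq[j]}f(S)$ and $M=\sigma/\sqrt\alpha$. The ranking condition and (3) give
$$U_j\le f(\{v\})\le M\qquad\text{for } j+\Delta\le v\le n. \tag{4}$$
We claim that, whenever $j+3\ell\le n$,
$$U_j\le qU_{j+3\ell}+n2^{-d}M. \tag{5}$$

In case (b), apply Lemma A.3(b) with $H=R$, $W=\{j+\ell+1,\dots,j+2\ell\}$ and $\eta=U_{j+3\ell}$. Together with (4), this gives (5).

In case (a), put $i=j+\ell$. For $i<v\le i+2\ell$, consider the smallest interval containing $\{f(S):\max S=v\}$. These $2\ell$ intervals lie in $[0,U_{j+3\ell}]$. Those whose indices agree modulo $\Delta$ have disjoint interiors, so the total length is at most $\Delta U_{j+3\ell}$. We can therefore choose a set $W$ of $\ell$ indices whose intervals each have length at most $\eta=\Delta U_{j+3\ell}/\ell$.

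Take $H=\mathbb E_0[R\xi_i\mid (Y_v)_{v\in W}]$. Conditional Cauchy–Schwarz gives $\|H\|\le M$. By (2),
$$h(T)=f(T\cup\{i\})-f(T)\qquad\text{for } T\subseteq W.$$
If $T$ is nonempty, the two sets have the same maximum, which lies in $W$. Thus $|h(T)|\le\eta$. Also $h(\varnothing)=f(\{i\})\ge U_j$ by (4). Lemma A.3(a) now gives (5).

Iterate (5) $m=\lfloor n/(12\ell)\rfloor$ times, starting at $k=\lceil n/2\rceil$. The final index is at most $3n/4+1\le n-\Delta$, so (4) applies to it. We obtain
$$U_k\le(q^m+2n2^{-d})\,\sigma/\sqrt\alpha .$$
Apply Lemma A.1, with $\pi_k=p^k$ and $\rho\le U_k/(1-p)$. ∎

*Proof of the upper bound in Theorem 5.1.* Taking $\lambda$ large forces $n$ to be large and $\alpha\ge1/n$. Use Lemma A.4(a) with
$$\Delta=1,\qquad \ell=\lceil n/\lambda\rceil,\qquad L=\log n,\qquad d=\lfloor\lambda L/64\rfloor .$$
The conditions on $d$ hold because $\alpha\ell L^2\ge\lambda^3L^3$ and $\lambda\ge128$. Since $\lambda\le n^{1/4}$, we have $q\le2n^{-1/2}$. Also $\lfloor n/(12\ell)\rfloor\ge\lambda/24-1$. Each of the three terms in the lemma is therefore at most $n^{-c\lambda}$. For large $\lambda$, this absorbs the factor $Cn^3$. ∎

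### A.3 SNR via blockwise debiasing

We need a statistic that detects an empty set of points with small bias. The following construction is an explicit counterpart of the complex-analytic bounds in [7, 8].

**Lemma A.5.** *Let $|W|\le\ell$, $L>0$ and $0<\theta\le1$. There is a real function $N_W$ of $(Y_v)_{v\in W}$ such that, for every $S$,*
$$\big|\mathbb E[N_W\mid S]-\mathbf 1\{S\cap W=\varnothing\}\big|\le e^{-L},\qquad |N_W|\le\exp\!\big(\pi L/\theta+\tfrac32\alpha\ell\theta^2\big).$$

*Proof.* The function $u(t)=(\pi L/\theta)\mathbf 1\{|t|\le\theta\}-L$ has mean zero on $[-\pi,\pi]$. Its outer function
$$\Psi(z)=\exp\left(\frac1{2\pi}\int_{-\pi}^{\pi}\frac{e^{it}+z}{e^{it}-z}\,u(t)\,dt\right)$$
is bounded and analytic in the unit disc. It has $\Psi(0)=1$ and boundary modulus $e^{u(t)}$ almost everywhere. The mean value property gives, for integers $k\ge0$,
$$\frac1{2\pi}\int_{-\pi}^{\pi}\Psi(e^{it})e^{ikt}\,dt=\mathbf 1\{k=0\}. \tag{6}$$
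Define
$$N_W=\operatorname{Re}\frac1{2\pi}\int_{-\theta}^{\theta}\Psi(e^{it})\prod_{v\in W}\big(1+(e^{it}-1)Z_v\big)\,dt .$$
By (1), the product has expectation $e^{it|S\cap W|}$. On the part of the circle omitted from (6), $|\Psi|=e^{-L}$. This proves the bias bound.

For the size bound, use $|\Psi|\le e^{\pi L/\theta}$ and
$$|1+(e^{it}-1)Z_v|^2=1+(Z_v^2-Z_v)|e^{it}-1|^2\le1+3\alpha\theta^2. \qquad ∎$$

*Proof of the lower bound in Theorem 5.1.* Split $[n]$ into consecutive blocks $J_1,\dots,J_m$ of length at most $\ell=\lceil n/\lambda\rceil$, with $m\le\lceil\lambda\rceil$. Apply Lemma A.5 with $L=\log(4n)$ and $\theta=1/\lambda$. Since $\alpha\ell\theta^2\le2\lambda\log n$, the resulting statistics are bounded by $n^{C\lambda}$. Set
$$Q_i=\sum_{k\in J_i}\big(1-N_{J_i\cap[k,n]}\big),\qquad R=\sum_{i=1}^m(16n)^iQ_i .$$
Then $|R|\le n^{C\lambda}$. The mean $\mathbb E[Q_i\mid S]$ depends only on $S\cap J_i$. It is within $1/4$ of the position of the last element of $S$ inside $J_i$, where the position is 0 if there is no such element.

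Suppose $\max S<\max T$ and $\max T\in J_i$. Blocks after $J_i$ meet neither set, so they cancel in $f(T)-f(S)$. Block $i$ contributes at least $\frac12(16n)^i$. Earlier blocks subtract at most $2n\sum_{j<i}(16n)^j\le\frac14(16n)^i$. Hence $f(T)-f(S)\ge1$. The score is order-preserving, and Lemma A.2 completes the proof. ∎

*Proof of Corollary 5.2.* If $\alpha=O(\log n/n)$, use Proposition 4.2. Otherwise $\lambda\to\infty$ along a subsequence, and Theorem 5.1 excludes inverse-polynomial SNR.

With $r$ verdicts per point, $\|\Lambda_v\|^2\le\alpha^{-r}$. The upper bound thus holds with $\alpha^r$ in place of $\alpha$, which forces $r=\Omega(\log n)$. Conversely, a majority vote over an odd number $r=O(\log n)$ of verdicts achieves error rates $\beta'\le\alpha'\le1/n$. Proposition 4.2 then applies. ∎

*Proof of Theorem 5.4.* Suppose $\Delta\le n^{3/4-\varepsilon}$. Use Lemma A.4(a) with $\ell=\lceil n/\lambda\rceil$, $L=\varepsilon\log n$ and $d=\lfloor\lambda L/64\rfloor$. Again $\alpha\ell L^2\ge\lambda^3L^3$, and now $q\le2n^{-3\varepsilon/4}$. This gives $\mathrm{SNR}\le n^{-\Omega(\lambda)}$. The rule of Theorem 5.1 matches it.

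Suppose $n^{3/4+\varepsilon}\le\Delta=o(n)$. Use Lemma A.4(b) with $\ell=\Delta$ and $d=\lceil(n/\Delta)\log n\rceil$. Then $q=O(n^{-2\varepsilon}\log^{3/2}n)$, so $\mathrm{SNR}\le n^{-\Omega(n/\Delta)}$.

For the matching rule, take $R=\sum_vn^{\lceil v/\Delta\rceil}Z_v$. Then $f\ge f(\varnothing)=0$. If $\max T\ge\max S+\Delta$, then
$$f(S)\le n^{1+\lceil\max S/\Delta\rceil}\le f(T).$$
Lemma A.2 gives SNR at least $n^{-O(1+n/\Delta)}$, which also covers $\Delta=\Omega(n)$.

Finally, suppose $\Delta=o(n)$ along a subsequence. Increasing $\Delta$ only weakens the requirement, so we may replace it by $\max(\Delta,\lceil n^{0.9}\rceil)$. The second case then gives superpolynomial decay. ∎

### A.4 SNR on the wisteria graph

We now prove Theorem 5.3. Its hypothesis lets us assume that $n$ and $\alpha n$ are large.

**Construction.** Put
$$s=\lceil5/\alpha\rceil,\qquad w=4s+2\le22/\alpha,\qquad m=\lfloor n/(2w)\rfloor,\qquad n_0=n-mw-2 .$$
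Then $n/2-2\le n_0\le3n/4$. The graph has three parts.

- The *stem* is the chain $1\to\cdots\to n_0$.
- The *junctions* are points $(t,i)$ for $0\le t\le m$ and $i\in\{0,1\}$. Point $n_0$ leads to both junctions $(0,i)$, and both junctions $(m,i)$ lead to $g$.
- For $1\le t\le m$ and $i,j\in\{0,1\}$, a *strand* of $s$ new points forms a path from $(t-1,i)$ to $(t,j)$.

Stage $t\ge1$ consists of its four strands and the two junctions $(t,i)$, so it has $w$ points. The degree bounds are immediate. The four paths whose junction labels are constant or alternating cover the graph. A down-set meets each of them in a prefix, so there are at most $(n+1)^4$ down-sets.

**Lemma A.6.** *Let $R$ be order-preserving and $1\le r\le m$. On the states $S$ with*
$$(r+1)w\le\phi(S)\le n-(r+1)w,$$
*any two values of $f$ differ by at most $2^{1-r}\sigma/\alpha$.*

*Proof.* Given bits $b=(b_t)_{m-r<t\le m}$, form a random state $S_b$ as follows. Include the junctions $(m-r,1)$ and $(m,1)$. In each of the last $r$ stages, include one independent uniform point from each of the two strands with $i\oplus j\ne b_t$.

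A path from $(m-r,0)$ that avoids $S_b$ must change its junction label by $b_t$ at stage $t$. Such a path reaches $g$ exactly when $b$ has even parity.

If the parity is odd, every point outside the last $r$ stages is credited, so $\phi(S_b)\ge n-rw$. If it is even, the only points outside those stages that can be credited are $(m-r,1)$ and the strands entering it. Every other such point has a path to $(m-r,0)$ avoiding $S_b$. In this case $\phi(S_b)\le rw+2s+1<(r+1)w$.

Order preservation therefore places every value of $f$ in the lemma between $\mathbb E_{\rm even}f(S_b)$ and $\mathbb E_{\rm odd}f(S_b)$, where $b$ is uniform of the indicated parity.

To compare these means, average $\Lambda_v$ over each strand. Under $\mathbb E_0$, each average has mean 1 and variance at most $1/(\alpha s)\le1/5$. Let $\Gamma_{t,a}$ be the product of the averages over the two strands of stage $t$ with $i\oplus j\ne a$. The $\Gamma_{t,a}$ are independent, with mean 1 and variance at most $(6/5)^2-1<1/2$. Hence $\|\Gamma_{t,0}-\Gamma_{t,1}\|\le1$. By (2),
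$$\mathbb E_{\rm even}f(S_b)-\mathbb E_{\rm odd}f(S_b)=2^{1-r}\,\mathbb E_0\Big[R\,\Lambda_{(m-r,1)}\Lambda_{(m,1)}\prod_{t>m-r}(\Gamma_{t,0}-\Gamma_{t,1})\Big].$$
The factors after $R$ are independent, so their product has norm at most $1/\alpha$. Apply Cauchy–Schwarz. ∎

*Proof of Theorem 5.3.* Fix an order-preserving rule. We first show that the nearly constant value in Lemma A.6 is close to $f(\varnothing)=0$.

Let $v_0=\lceil n/4\rceil$ and $W=\{v_0,\dots,n_0\}$, so that $|W|\ge n/5$. Put
$$r_0=\lfloor n/(4w)\rfloor-1,\qquad d=\lfloor\alpha n/2^{21}\rfloor .$$
Then $1\le d\le r_0\le m$. Lemma A.6 with $r=r_0$ covers all states with $n/4\le\phi\le3n/4$. These include every nonempty $T\subseteq W$, because $\phi(T)=\max T$.

Apply Lemma A.3(a) to $H=R-f(\{v_0\})$, with $L=d$ and $\eta=2^{1-d}\sigma/\alpha$. Its condition holds because $d\le\alpha|W|/2^{18}$. By (3), $\|H\|\le\sigma+\sigma/\sqrt\alpha\le\sigma/\alpha$. We obtain
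$$f(\{v_0\})\le6e^{d/4}2^{-d}\sigma/\alpha\le6e^{-d/3}\sigma/\alpha. \tag{7}$$

Next we claim that there are absolute constants $c_1,C_1>0$ such that every down-set $D\ne[n]$ satisfies
$$0\le f(D)\le C_1e^{-c_1\alpha(n-|D|)}\sigma/\alpha. \tag{8}$$
The first inequality follows from order preservation. For the second, there are four cases.

- If $|D|<n/4$, then $f(D)\le f(\{v_0\})$, and (7) applies.
- If $n/4\le|D|\le3n/4$, compare $D$ with $\{v_0\}$ by Lemma A.6 with $r=r_0$, and use (7).
- If $3n/4<|D|\le n-2w$, make the same comparison with $r=\lfloor(n-|D|)/w\rfloor-1\ge1$. Here $r\ge\alpha(n-|D|)/22-2$.
- If $|D|>n-2w$, then $\alpha(n-|D|)\le44$. The state $\{(m,0),(m,1)\}$ has progress $n>|D|$, so (3) gives $f(D)\le\sigma/\alpha$.

Finally, apply Lemma A.1 with $k=n$, so that $\pi_k=p^n$. For every $0\le j\le n$, we have $p^je^{-c_1\alpha(n-j)}\le p^n+e^{-c_1\alpha n}$. Summing (8) over the at most $(n+1)^4$ down-sets, and using $1/\alpha\le n$, gives
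$$\mathrm{SNR}\le C\Big(p^{n/2}+n^6\big(p^n+e^{-c_1\alpha n}\big)\Big)\le C\big(p^{n/2}+e^{-c_1\alpha n/2}\big).$$
The last step uses $\alpha n\ge C\log n$. With the constant in that hypothesis large enough, the right side is below 1, as Lemma A.1 requires.

Take $c_0=c_1/2$. If $p\ge e^{-2c_0\alpha}$, the bound is $O(p^{n/2})$, which the outcome reward attains. ∎
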